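# Dual MDPs for Nonzero-Sum Stochastic Games with Potentials: Exact Equilibria and Sharp Markov Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mguni et al. (2021) stated that a stochastic game with potential stage games and state-transitive rewards has a pure Markov perfect equilibrium, given by one *dual* Markov decision process (MDP). This statement is known to be false. We determine what the dual MDP does provide.

First, we give a necessary and sufficient condition for a dual representation in which optimal plans are equilibrium plays. Under it, the dual policy and one flag naming the first deviator form an exact pure Nash equilibrium. The condition holds throughout the original class and in several classes without state transitivity.

Second, in symmetric $N$-agent games with noisy local states, the dual policy itself is an $\varepsilon$-Markov perfect equilibrium. Under state transitivity $\varepsilon=O(N^{-1/2})$ in every dimension, and this rate is optimal.

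Third, under a weaker $\chi^2$ noise condition with parameter $\Lambda$, we find the exact worst-case order of its exploitability. The order changes at $\gamma^2\Lambda=1$, where $\gamma$ is the discount factor. No convexity, monotonicity or smoothness of the policy is assumed.

## 1. Introduction

Vehicles sharing a road network and firms sharing a market pursue separate objectives in a common, changing environment. Their Nash equilibria (NE) are hard to compute in general. Static potential games are an exception of a useful kind: maximising one function gives a pure equilibrium (Monderer & Shapley, 1996).

A dynamic analogue would let single-agent planning and learning methods solve nonzero-sum stochastic games (SGs). Theorem 1 of Mguni et al. (2021) proposes one. It says that in a state-transitive continuous stochastic potential game (c-SPG), maximising the discounted stage potential gives a pure Markov perfect equilibrium (MPE). Fardno & Zahedi (2024) gave a counterexample. This leaves open what strategic guarantee the dual MDP has when agents control the state.

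We prove two replacements for that theorem and show that neither can be strengthened to the original statement.

- **Exact equilibrium (Theorem 1).** In every state-transitive c-SPG, the dual policy is the play of a pure NE with $N+1$ memory states. We characterise all SGs with such a dual representation. Subgame perfection cannot be added, even with unlimited memory (Theorem 2).
- **Markov perfection (Theorems 3–5).** In large noisy populations the memory can be dropped, at a cost for which we prove matching upper and lower bounds. State transitivity is needed only in an agent's own coordinate.

Section 2 reviews related work and Section 3 sets up the model. Section 4 treats exact equilibria, Section 5 treats Markov play, and Section 6 gives the matching examples. Proofs are in the supplementary material.

## 2. Related Work

Leonardos et al. (2021) and Zhang et al. (2021) study Markov potential games, in which the value functions themselves have a potential. Both show that potential stage games do not suffice for this. With independent local dynamics, condition (L1) below gives a potential when agents use only local information (see Jordan & Kamgarpour, 2026). The dual policy reacts to the whole state, so that argument does not apply to it.

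The closest approximate result is due to Guo et al. (2023). They bound the equilibrium error of a potential maximiser in Markov congestion games. Their bound grows linearly in the number of states and requires each agent to change the transition probabilities by $O(1/N)$. In Section 5 the state space is exponentially large or infinite, and one agent can change the transition law by a constant in total variation. For potential mean field games there are results for open-loop controls (e.g. Cecchin & Dianetti, 2026) and for feedbacks built from a well-posed master equation (Liao & Mou, 2024). Our bounds concern the possibly discontinuous optimal feedback of the $N$-agent problem, from every initial state.

Several of our tools have earlier sources.

- Threat strategies are classical. Thuijsman & Raghavan (1997) use them to obtain pure equilibria in perfect-information and additive games. Potters et al. (2009) study potentials of auxiliary games under additive transitions.
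- The term $W_i-\gamma PW_i$ in Theorem 1 is reward shaping (Ng et al., 1999).
- That noise limits an individual's influence is the basis of anti-folk theorems (Green, 1980; Fudenberg et al., 1998; Al-Najjar & Smorodinsky, 2000; Pai et al., 2014). Sugaya & Wolitzky (2026) use $\chi^2$ bounds for this purpose in repeated games. Lacker (2020) controls closed-loop deviations in mean field limits by a change of measure averaged over agents.
- Lemma C is a version of the cloning argument of Feldman et al. (2021).

## 3. Continuous Stochastic Potential Games

**Continuous Stochastic Games.** An SG has $N\ge2$ agents, a state space $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$, rewards $R_i(s,a)$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Section A lists the standing assumptions, which all finite games satisfy. Write
$$H=(1-\gamma)^{-1},\qquad Pf(s,a)=\int f(s')\,P(ds'\mid s,a).$$

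A *strategy* may randomise and may depend on all past states and joint actions. A *policy* is a Borel map $\pi:\mathcal S\to\mathcal A$, so it is pure and stationary. A *plan* is a sequence of policies, one for each time. For a strategy profile $\sigma$ put
$$v_i^\sigma(s)=\mathbb E_s^\sigma\sum_{t\ge0}\gamma^tR_i(s_t,a_t),\qquad 
\operatorname{gap}_i^\sigma(s)=\sup_{\sigma_i'}v_i^{\sigma_i',\sigma_{-i}}(s)-v_i^\sigma(s).$$

**Definition 1.** A profile is an *$\varepsilon$-NE* if all gaps are at most $\varepsilon$ at every initial state. It is *$\varepsilon$-subgame perfect* if its continuation after every history is an $\varepsilon$-NE. An *$\varepsilon$-MPE* is a policy that is an $\varepsilon$-NE; it is then $\varepsilon$-subgame perfect. The *exploitability* at $s$ is $N^{-1}\sum_i\operatorname{gap}_i^\sigma(s)$.

**Potentials.** The two hypotheses of Mguni et al. can be written as follows.

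**Definition 2.** An SG is a *c-SPG* with potential $\phi$ if

(PG) $R_i-\phi$ does not depend on $a_i$, for each $i$.

It is *state transitive* if also

(ST) $R_i-\phi$ does not depend on $s$, for each $i$.

The *dual MDP* has joint actions $\mathcal A$, kernel $P$ and reward $\phi$. Its optimal value is $B^\star$, and a *dual policy* is an optimal policy. A plan is *$\delta$-optimal* if its $\phi$-value is at least $B^\star-\delta$ at every state.

### 3.1 Link to the Earlier Claim and Discussion

Together, (PG) and (ST) say that $R_i=\phi+F_i(a_{-i})$. The proof in Mguni et al. treats the discounted sum of the terms $F_i$ as independent of the state. Against a policy, however, this term is $F_i(\pi_{-i}(s))$. Agent $i$ can therefore profit by steering towards states in which the others take actions it likes.

Our results remove this incentive in two ways. In Section 4 the others respond to a deviation by minimising $F_i$. In Section 5 noise hides the deviation, so that steering has little effect.

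## 4. Planning in c-Stochastic Potential Games

Conditions (PG) and (ST) are preserved when a common reward $\psi$ is added to $\phi$ and to every $R_i$. We ask the same of a dual representation.

**Definition 3.** A bounded continuous $\phi$ is a *dual reward* of an SG if the following holds for every bounded continuous $\psi$. Each optimal plan for the reward $\phi+\psi$ generates, from every state, the same law of play as some NE of the game with rewards $R_i+\psi$.

**Theorem 1.** *In any SG, $\phi$ is a dual reward if and only if there are bounded continuous $W_i,F_i$ such that, for all $i,s,a$,*
$$R_i(s,a)=\phi(s,a)+W_i(s)-\gamma PW_i(s,a)+F_i(s,a_{-i}),\qquad \min_{a_{-i}}F_i(s,a_{-i})=0.\tag{1}$$
*Suppose (1) holds, and let $\mu^i$ be a policy with $F_i(s,\mu^i_{-i}(s))=0$. For every $\delta$-optimal plan $\alpha$, the following pure profile is a $\delta$-NE:*

> *Follow $\alpha$ until some agent departs from it. From the next period on, follow $\mu^i$ forever, where $i$ is the least index among the first agents to depart.*

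When $\alpha$ is a policy, this profile depends only on the current state and a flag in $\{0,1,\dots,N\}$. For games with one state, (1) is equivalent to (PG), so dual rewards are exactly the static potentials.

**Proposition 1.** *Assume (PG).*

1. *If $\min_{a}(R_i-\phi)(s,a)$ does not depend on $s$ for each $i$, then $\phi$ is a dual reward for every kernel. For finite games with at least two actions per agent, the converse holds.*
2. *If $\mathcal S=\prod_i\mathcal S_i$, $P=\bigotimes_iP_i(\cdot\mid s_i,a_i)$, and each $R_i-\phi$ does not depend on $s_i$, then $\phi$ is a dual reward.*
3. *If the game is finite and $P(\cdot\mid s,a)=\sum_jP_j(\cdot\mid s,a_j)$ for signed measures $P_j$, then a dual reward exists. It may differ from the stage potential.*

Part 1 weakens (ST): only the minimum of $R_i-\phi$ must be state independent. Part 3 needs no transitivity and covers all finite turn-based games. Its proof uses a fixed point theorem, and we claim no efficient algorithm for that case.

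**Corollary 1.** *In every state-transitive c-SPG, every dual policy is the play of a pure NE with $N+1$ memory states. For finite games with rational data, this NE is computable in time polynomial in the size of the reward and transition tables.*

The equilibrium uses observed actions, and its threats need not be credible. The next result shows that neither the Markov property nor subgame perfection can be required in general.

**Theorem 2.** *Fix $\gamma\in(0,1)$.*

1. *Let $P$ be any finite kernel that depends on the actions, with at least two actions per agent. There are rewards satisfying (PG) and (ST) whose unique dual policy is not an MPE.*
2. *There is a state-transitive c-SPG with two agents, two actions each and five states that has no pure $\varepsilon$-subgame perfect profile for any $\varepsilon<\gamma/(1+4\gamma)$.*
3. *For rational $\gamma$, consider state-transitive c-SPGs with two agents, $n$ actions each and five states. It is PPAD-hard to compute the first-period mixed actions of an $n^{-2}$-subgame perfect profile.*

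Part 1 extends the known failure from one example to every controlled finite kernel.

## 5. Markov Play in Large c-Stochastic Potential Games

We now study the dual policy with no flag.

**Definition 4.** A *population game* has $\mathcal S=X^N$, $\mathcal A=U^N$ and $P=\bigotimes_ip(\cdot\mid s_i,a_i)$. Writing $z_i=(s_i,a_i)$ and $z=(s,a)$, we require the following.

- **(L1)** $R_i-\phi$ does not depend on $z_i$.
- **(L2)** There is a continuous function $r(w;z)\in[0,1]$, with $w\in X\times U$, such that $|R_i(w,z_{-i})-r(w;z)|\le\eta$ for all $i,w,z$.
- **(L3)** $X$ is partitioned into $m$ Borel cells. For $x,x'$ in one cell and all $u,z$, we have $|r(x,u;z)-r(x',u;z)|\le\omega$. If $m>1$, then also $\|p(\cdot\mid x,u)-p(\cdot\mid x',u)\|_{\rm TV}\le\omega$.

Condition (L1) is weaker than (PG) and (ST) together. Condition (L2) holds with $\eta=O(1/N)$ when $R_i$ is a common function of $z_i$ and the empirical measure of $z$, with values in $[0,1]$ and Lipschitz in total variation. Condition (L3) only fixes a resolution; for finite $X$ take $m=|X|$ and $\omega=0$. Put
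$$\varepsilon_0=2\eta H+2\gamma\omega H^2 .$$

The game is *symmetric* if $\phi$ and $r(w;\cdot)$ are invariant under permutations of the agents. A policy is *anonymous* if the multiset $\{(s_i,\pi_i(s))\}_i$ depends only on the multiset $\{s_i\}_i$.

**Theorem 3.** *Consider a symmetric population game with $p(\cdot\mid x,u)\le\Lambda\,p(\cdot\mid x',u')$ for all $x,x',u,u'$. It has an anonymous dual policy. Every anonymous $\delta$-optimal policy is a pure $\varepsilon$-MPE with*
$$\varepsilon=\delta+\varepsilon_0+\gamma H^2\sqrt{m\Lambda/N}.$$

**Corollary 2.** *In Theorem 3, fix $\gamma,\Lambda$ and let $\eta=O(1/N)$ and $\delta=0$.*

- *If (ST) holds, then $\varepsilon=O(N^{-1/2})$ for every $X$, with a constant independent of $X$.*
- *If $X$ is a fixed finite set, then $\varepsilon=O(N^{-1/2})$.*
- *If $X=[0,1]^d$, and $r$ and $p$ are uniformly Lipschitz in $x$ (the latter in total variation), then $\varepsilon=O(N^{-1/(d+2)})$.*

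**Coordination Navigation.** Consider the navigation rewards of Mguni et al. with the collision penalty scaled by $1/N$. Up to additive constants they have the form
$$R_i=\rho(z_i)+\frac1N\sum_{j\ne i}\kappa(s_i,s_j),$$
with $\kappa$ symmetric and Lipschitz. Here (ST) fails, because $R_i-R_j$ depends on the state. But (L1) holds with $\phi=\sum_i\rho(z_i)+N^{-1}\sum_{i<j}\kappa(s_i,s_j)$. Let each position move by a bounded control plus nondegenerate isotropic Gaussian noise, followed by projection onto $[0,1]^d$. After normalising the rewards, the last case of Corollary 2 applies.

### 5.1 Weak Noise and Exploitability

Theorem 3 requires local states to mix in one step. We now drop both mixing and symmetry. Call a policy *$\Lambda$-noisy*, where $\Lambda>1$, if for all $s,i,u$ the law $p(\cdot\mid s_i,u)$ has a density $L$ with respect to $p(\cdot\mid s_i,\pi_i(s))$, and
$$\int L^2\,dp(\cdot\mid s_i,\pi_i(s))\le\Lambda .$$
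For example, take additive Gaussian noise of covariance $\varsigma^2I$, and let the drifts available at each state have diameter at most $D$. Then every policy is $\Lambda$-noisy with $\Lambda=e^{D^2/\varsigma^2}$.

Define
$$\Gamma(n)=\sum_{t\ge1}\gamma^t\min\Big\{1,\sqrt{\Lambda^t/n}\Big\}.$$
Splitting the sum at $t=\log_\Lambda n$ gives, for fixed $\gamma,\Lambda$ and $n\to\infty$,
$$\Gamma(n)\asymp\begin{cases}n^{-1/2},&\gamma^2\Lambda<1,\\ n^{-1/2}\log n,&\gamma^2\Lambda=1,\\ n^{-\log(1/\gamma)/\log\Lambda},&\gamma^2\Lambda>1.\end{cases}\tag{2}$$

**Theorem 4.** *In any population game, a $\delta$-optimal $\Lambda$-noisy policy has exploitability at most*
$$\delta+\varepsilon_0+H\,\Gamma(N/m)$$
*at every state.*

**Learning.** The optimisation error $\delta$ enters Theorems 1, 3 and 4 with coefficient one. A guarantee for a single-agent learner on the dual MDP therefore transfers without loss, provided its output meets the hypotheses of the theorem used.

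## 6. Worst-Case Examples

**Theorem 5.** *Fix $\gamma\in(0,1)$ and $\Lambda>1$. There are $c_0>0$ and $n_0$ such that, for $n\ge n_0$, the following finite symmetric population games exist. Each has four actions per agent, $\eta=3/n$, $\omega=0$ and a unique dual policy.*

1. *For every $k\ge1$, a game with $N=kn$ and $m=2k$ whose dual policy is $\Lambda$-noisy, and in which every agent has gap at least $c_0\Gamma(N/m)$ at one common state. For $k=1$ it satisfies (ST).*
2. *A game with $N=n$ and $m=2$ that satisfies (ST) and the hypotheses of Theorem 3, and in which every agent has gap at least $c_0N^{-1/2}$ under the dual policy.*

Thus Theorem 4 has the right order in $N/m$ in all three regimes of (2), including the logarithm. Theorem 3 has the right order in $N$. We do not claim that the powers of $H$ are optimal.

The slow regime comes from persistent states. By deviating for about $\log_\Lambda n$ periods, an agent can reach a local state that no one else occupies and so become pivotal. Discounting that delay gives the third line of (2).

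## 7. Conclusion

The dual MDP does not give an exact MPE in general. It gives the play of an exact pure NE throughout the class of Mguni et al., and (1) describes how far that representation extends. In noisy population games it also gives approximate Markov equilibria, with errors of the orders found above.

# Supplementary Material

## A. Assumptions

State spaces are Polish and action sets are compact metric. Rewards and potentials are bounded and continuous. Kernels are weakly continuous and strategies are Borel. Total variation is the largest difference in the probability of a Borel set.

We use three published facts.

1. Under these assumptions, the maximal discounted value of an MDP over all strategies is continuous. It is the uniform limit of value iteration and solves the Bellman equation. A policy attaining the maximum in that equation is optimal. The same holds for minima (Bertsekas & Shreve, 1978, Ch. 9).
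2. A function that is Borel in one argument and continuous in a second, compact metric argument has a Borel maximum and a Borel maximiser (Aliprantis & Border, 2006, Thm. 18.19).
3. Computing a $1/n$-approximate NE of an $n\times n$ bimatrix game with entries in $[0,1]$ is PPAD-hard (Chen et al., 2009).

## B. Proof of Theoretical Results

### B.1 Auxiliary Results

Fix a population game and a policy $\pi$. Introduce an *outsider* with local state $y$. It observes the population, earns $r$, moves independently according to $p$, and affects nobody. Its value $Z$ solves
$$Z(y,s)=\max_{u\in U}\Big[r(y,u;s,\pi(s))+\gamma\int\bar Z(y',s)\,p(dy'\mid y,u)\Big],\qquad 
\bar Z(y,s)=\int Z(y,s')\,P(ds'\mid s,\pi(s)).\tag{3}$$
The right side defines a $\gamma$-contraction on the functions with values in $[0,H]$ that are continuous in $y$ and Borel in $s$. Hence $Z$ exists in this class, and the maximum has a Borel selector. For $t\ge1$ put
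$$\xi_t(y)=Z(y,s_t)-\bar Z(y,s_{t-1}).$$

**Lemma A.** *If $y,y'$ lie in one cell, then $|Z(y,s)-Z(y',s)|\le\omega H$ and $|\xi_t(y)-\xi_t(y')|\le2\omega H$.*

*Proof.* If $m>1$, then (3) and (L3) give the bound $\omega+\gamma\omega H=\omega H$. If $m=1$, let $O$ be the supremum over $s$ of the oscillation of $Z(\cdot,s)$. The oscillation of $\bar Z(\cdot,s)$ is also at most $O$. So (3) gives $O\le\omega+\gamma O$, that is, $O\le\omega H$. The bound on $\xi_t$ follows. ∎

**Lemma B.** *Let $\pi$ be $\delta$-optimal. For every $i$, $s$ and strategy $\sigma_i$,*
$$v_i^{\sigma_i,\pi_{-i}}(s)-v_i^\pi(s)\le\delta+2\eta H+\sum_{t\ge1}\gamma^t\,\mathbb E_s^{\sigma_i,\pi_{-i}}\,\xi_t(s_{i,t}).$$

*Proof.* We first compare the outsider with agent $i$ under $\pi$. Run the population process $z_t=(s_t,\pi(s_t))$ from $s$. Alongside it run an optimal outsider $(y_t,u_t)$ from $y_0=s_i$. Let $\tilde z_t$ be $z_t$ with coordinate $i$ replaced by $(y_t,u_t)$.

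Given the whole past, the state part of $\tilde z_{t+1}$ has law $P(\cdot\mid\tilde z_t)$. Telescoping the inequality $\phi+\gamma PB^\star\le B^\star$ gives
$$\mathbb E\sum_t\gamma^t\phi(\tilde z_t)\le B^\star(s)\le\mathbb E\sum_t\gamma^t\phi(z_t)+\delta .$$
By (L1), $R_i(\tilde z_t)-R_i(z_t)=\phi(\tilde z_t)-\phi(z_t)$ on every path. By (L2), $r(y_t,u_t;z_t)\le R_i(\tilde z_t)+\eta$. Therefore
$$Z(s_i,s)\le v_i^\pi(s)+\delta+\eta H.\tag{4}$$

Now let play follow $(\sigma_i,\pi_{-i})$. By (L2) and (3),
$$R_i(s_t,a_t)\le\eta+r(s_{i,t},a_{i,t};s_t,\pi(s_t))\le\eta+Z(s_{i,t},s_t)-\gamma\,\mathbb E\big[\bar Z(s_{i,t+1},s_t)\mid s_t,a_t\big].$$
Multiply by $\gamma^t$, take expectations and sum. This gives
$$v_i^{\sigma_i,\pi_{-i}}(s)\le\eta H+Z(s_i,s)+\sum_{t\ge1}\gamma^t\,\mathbb E\,\xi_t(s_{i,t}).$$
Combining this with (4) proves the lemma. ∎

**Lemma C.** *Let $\nu_0,\nu_1,p_2,\dots,p_N$ be probability measures on $X$ with $p_j\ge\beta(\nu_0+\nu_1)/2$, where $0<\beta\le1$. Let $f:X^N\to[0,H]$ be symmetric and Borel. The means of $f$ under $\nu_0\otimes p_2\otimes\dots\otimes p_N$ and $\nu_1\otimes p_2\otimes\dots\otimes p_N$ differ by at most $H/\sqrt{\beta N}$.*

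*Proof.* Sample each coordinate $j\ge2$ as follows. With probability $\beta$, give it a fair label $b\in\{0,1\}$ and draw it from $\nu_b$. Otherwise draw it from the normalised remainder of $p_j$. Coordinate 1 carries label 0 under the first law and label 1 under the second.

Condition on the set of labelled coordinates $j\ge2$, which has size $K\sim\mathrm{Bin}(N-1,\beta)$, and on the values of the unlabelled coordinates. By symmetry, the mean of $f$ given the labels depends only on the number of labels equal to 1. This number is $\mathrm{Bin}(K,\frac12)$ under the first law and $1+\mathrm{Bin}(K,\frac12)$ under the second.

By unimodality, the total variation distance between these is $2^{-K}\binom K{\lfloor K/2\rfloor}\le(K+1)^{-1/2}$. Finally,
$$\mathbb E\frac1{K+1}=\frac{1-(1-\beta)^N}{\beta N}\le\frac1{\beta N},$$
and Jensen's inequality completes the proof. ∎

### B.2 Proof of Main Results

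#### Proof of Theorem 1

*Sufficiency.* Assume (1). The policies $\mu^i$ exist by measurable selection. Under any profile the $W_i$ terms telescope, so
$$v_i(s)=W_i(s)+\mathbb E\sum_t\gamma^t\phi(s_t,a_t)+\mathbb E\sum_t\gamma^tF_i(s_t,a_{-i,t}).\tag{5}$$
Let agent $i$ alone use an arbitrary strategy, and let $\tau\le\infty$ be the time of its first departure from $\alpha$. The $\phi$ term is at most $B^\star(s)$, so it exceeds its value under $\alpha$ by at most $\delta$.

For the last term, we claim that for every Borel set $E$,
$$\mathbb P^{\rm dev}(s_t\in E,\ \tau\ge t)\le\mathbb P^\alpha(s_t\in E).\tag{6}$$
This holds at $t=0$. At time $t+1$ the left side equals
$$\mathbb E^{\rm dev}\big[\mathbf 1_{\tau\ge t+1}P(E\mid s_t,\alpha_t(s_t))\big]\le\mathbb E^{\rm dev}\big[\mathbf 1_{\tau\ge t}P(E\mid s_t,\alpha_t(s_t))\big],$$
so (6) follows by induction.

For $t>\tau$ the others play $\mu^i_{-i}$, and $F_i$ vanishes. For $t\le\tau$ they play $\alpha_{t,-i}(s_t)$. Since $F_i\ge0$, (6) shows that the last term of (5) is no larger than under $\alpha$. The profile is therefore a $\delta$-NE.

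Adding $\psi$ to $\phi$ and to all $R_i$ preserves (1). Taking $\delta=0$ shows that $\phi$ is a dual reward.

*Necessity.* Put $D_i=R_i-\phi$. Let $W_i$ be the *minimal* value of the MDP with reward $D_i$ and joint actions, and put $Q_i=D_i+\gamma PW_i$. Then $W_i(s)=\min_aQ_i(s,a)$. Consequently,
$$\text{if $Q_i$ does not depend on $a_i$, then (1) holds for agent $i$ with } F_i=Q_i-W_i.\tag{7}$$

Suppose $\phi$ is a dual reward and take $\psi=-\phi$. Every plan is then optimal, and the rewards are $D_i$. Fix $i$ and $a$. Consider the plan that plays $a$ at time 0 and afterwards follows a policy attaining $W_i$.

In an NE with this play, agent $i$ receives $Q_i(s,a)$ from state $s$. If it plays $b_i$ at time 0 instead, it receives at least $Q_i(s,b_i,a_{-i})$, because no continuation pays less than $W_i$. Thus $Q_i(s,a)\ge Q_i(s,b_i,a_{-i})$. Exchanging $a_i$ and $b_i$ gives equality, and (7) applies. ∎

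#### Proof of Proposition 1

Write $D_i=R_i-\phi$, which does not depend on $a_i$.

*Part 1.* Let $d_i(s)=\min_aD_i(s,a)$. If $d_i$ is constant, take $W_i=Hd_i$ and $F_i=D_i-d_i$.

Conversely, suppose $d_i(x)<d_i(x')$. Make all states other than $x$ absorbing. At $x$, let one action of agent $i$ keep the state and let its other actions lead to $x'$. The minimal values are $W_i(x)=Hd_i(x)$ and $W_i(x')=Hd_i(x')$. Hence $Q_i(x,\cdot)$ depends on $a_i$. By the necessity proof above, $\phi$ is not a dual reward for this kernel.

*Part 2.* The minimising Bellman operator for $D_i$ maps functions of $s_{-i}$ to functions of $s_{-i}$. So $W_i$ depends only on $s_{-i}$, and $Q_i$ does not depend on $a_i$. Apply (7).

*Part 3.* For $W=(W_1,\dots,W_N)$ define
$$\phi_W=\gamma\sum_jP_jW_j,\qquad G_i^W=D_i+\gamma PW_i-\phi_W=D_i+\gamma\sum_{j\ne i}P_j(W_i-W_j).$$
The function $G_i^W$ does not depend on $a_i$. Put $T_iW(s)=\min_aG_i^W(s,a)$. Since $G_i^W-G_j^W=D_i-D_j+\gamma P(W_i-W_j)$,
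$$\|T_iW-T_jW\|_\infty\le\|D_i-D_j\|_\infty+\gamma\|W_i-W_j\|_\infty .$$
Hence the continuous map $W\mapsto(T_iW-T_1W)_i$ preserves the compact convex set
$$\Big\{W:\ W_1=0,\ \max_{i,j}\|W_i-W_j\|_\infty\le H\max_{i,j}\|D_i-D_j\|_\infty\Big\}.$$
By Brouwer's theorem it has a fixed point $W$. Put $\phi'=\phi+\phi_W+T_1W$ and $F_i=G_i^W-T_iW$. Then $F_i(s,\cdot)$ has minimum zero, and
$$R_i=\phi+\phi_W+G_i^W-\gamma PW_i=\phi'+W_i-\gamma PW_i+F_i .$$
This is (1) for $\phi'$. ∎

#### Proof of Corollary 1

Apply Proposition 1(1) and Theorem 1. In a finite game, fix a joint action $\bar a$. By (ST), $\phi(s,\bar a)=R_1(s,\bar a)$ up to one additive constant. Condition (PG) then determines $\phi(s,a)$ by changing one action at a time. Linear programming gives a dual policy, and each $\mu^i$ is a constant minimiser of $R_i-\phi$. ∎

#### Proof of Theorem 2

*Part 1.* Choose $s^\circ,\bar a,i,b_i$ such that
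$$\nu=P(\cdot\mid s^\circ,b_i,\bar a_{-i})-P(\cdot\mid s^\circ,\bar a)\ne0.$$
For a policy $\pi$ with transition matrix $P^\pi$, let $G^\pi=(I-\gamma P^\pi)^{-1}$. Let $\pi^0\equiv\bar a$. The row vector $\nu G^{\pi^0}$ is nonzero and sums to zero, so it is nonzero at some $x\ne s^\circ$.

Obtain $\pi$ from $\pi^0$ by changing the action of one agent $j\ne i$ at $x$ only. We have $G^\pi(s,x)=\mathbb E_s[\gamma^{\tau_x}]\,G^\pi(x,x)$, where $\tau_x$ is the hitting time of $x$. The law of $\tau_x$ does not depend on the action at $x$. So the $x$-columns of $G^\pi$ and $G^{\pi^0}$ are positive multiples of each other, and $g:=(\nu G^\pi)(x)\ne0$.

Set
$$\phi=-\tfrac12\gamma|g|\,\mathbf 1_{a\ne\pi(s)},\qquad R_i=\phi+\operatorname{sgn}(g)\,\mathbf 1_{a_j\ne\bar a_j},\qquad R_l=\phi\quad(l\ne i).$$
Then $\pi$ is the unique dual policy, and $v_i^\pi=\operatorname{sgn}(g)\,G^\pi(\cdot,x)$. Playing $b_i$ once at $s^\circ$ gains $\gamma|g|/2>0$.

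*Parts 2 and 3.* Take a bimatrix game $(C_1,C_2)$ with entries in $[0,1]$ and actions $\{0,\dots,n-1\}$, where $n\ge2$. The states are $s^\circ$ and the four points $x\in\{0,1\}^2$. From $s^\circ$, the coordinates $x_i$ are drawn independently as Bernoulli variables with means $C_i(a)$. Every $x$ leads to $(0,0)$.

With $e_i=\mathbf 1_{a_i=1}$, put
$$\phi(s^\circ,a)=0,\qquad\phi(x,a)=-|e_1-x_2|-|e_2-x_1|,\qquad R_1=\phi+e_2,\qquad R_2=\phi+e_1 .$$
These rewards satisfy (PG) and (ST).

Consider an $\varepsilon$-subgame perfect profile. At $(0,0)$ we have $R_i=-e_i$, so every continuation payoff there lies in $[-\varepsilon,0]$. At a state $x$,
$$R_1=-|e_1-x_2|+x_1(2e_2-1).$$
Agent 1 can play $e_1=x_2$ now and $e_1=0$ afterwards. This gains at least $\mathbb P(e_1\ne x_2)$, so that probability is at most $\varepsilon$. Likewise $\mathbb P(e_2\ne x_1)\le\varepsilon$. Hence agent $i$'s continuation payoff at $x$ lies in $[x_i-4\varepsilon,\,x_i]$ after every history.

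At $s^\circ$ an agent's immediate reward does not depend on its own action. The first-period mixed actions therefore form a $(4+1/\gamma)\varepsilon$-approximate NE of $(C_1,C_2)$.

For Part 2, take $C_1=\mathbf 1_{a_1=a_2}$ and $C_2=1-C_1$ with $n=2$. Every pure action pair leaves one agent a gain of 1. For Part 3, note that $(4+1/\gamma)n^{-2}\le1/n$ for large $n$, and use fact 3 of Section A. ∎

#### Proof of Theorem 3

Value iteration preserves symmetry, so $B^\star$ and $\phi+\gamma PB^\star$ are symmetric. Fix a Borel linear order on $X$, using a Borel injection into $\mathbb R$. Given $s$, sort its coordinates, breaking ties by index. Apply a Borel maximiser at the sorted state, then undo the permutation. This defines an anonymous dual policy.

Let $\pi$ be any anonymous $\delta$-optimal policy. The operator in (3) preserves symmetry in $s$, so each $Z(y,\cdot)$ is symmetric. Choose a point $y_l$ in each cell $X_l$.

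Under a deviation by agent $i$, condition on the history up to and including the actions at time $t-1$. Write $s=s_{t-1}$ and
$$\nu=p(\cdot\mid s_i,a_{i,t-1}),\qquad\nu_0=p(\cdot\mid s_i,\pi_i(s)),\qquad p_j=p(\cdot\mid s_j,\pi_j(s)).$$
By Lemma A, the conditional mean of $\xi_t(s_{i,t})$ is at most
$$2\omega H+\sum_{l:\,\nu(X_l)>0}\nu(X_l)\Big(\mathbb E\big[Z(y_l,s_t)\mid s_{i,t}\in X_l\big]-\bar Z(y_l,s)\Big).$$
The bracket compares two means of $Z(y_l,\cdot)$ under product measures. They differ only in coordinate $i$, which has law $\nu_1=\nu(\cdot\mid X_l)$ in one and $\nu_0$ in the other.

Put $\beta=\nu(X_l)/\Lambda$. Then $p_j\ge\nu/\Lambda\ge\beta\nu_1$ and $p_j\ge\nu_0/\Lambda\ge\beta\nu_0$. By Lemma C and Cauchy–Schwarz, the sum is at most
$$H\sum_l\sqrt{\nu(X_l)\Lambda/N}\le H\sqrt{m\Lambda/N}.$$
Insert this in Lemma B and use $\sum_{t\ge1}\gamma^t=\gamma H$. ∎

#### Proof of Corollary 2

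Assume (ST), and let $z,z'$ differ only in $s_1$. Let $\hat z$ be obtained from either of them by replacing coordinate 1 with $z_2$. By (L2), both $R_2(z)$ and $R_1(\hat z)$ are within $\eta$ of $r(z_2;z)$. The same holds with $z'$ in place of $z$. Therefore $|R_2(z)-R_2(z')|\le4\eta$.

By (ST), also $|R_1(z)-R_1(z')|\le4\eta$. Applying (L2) again gives $|r(x,u;z)-r(x',u;z)|\le6\eta$ for all $x,x',u,z$. So (L3) holds with $m=1$ and $\omega=6\eta$.

For finite $X$, take $m=|X|$ and $\omega=0$. For $X=[0,1]^d$, take cubes with side of order $N^{-1/(d+2)}$. Then both $\omega$ and $\sqrt{m/N}$ are $O(N^{-1/(d+2)})$. ∎

#### Proof of Theorem 4

Fix the initial state. A randomised strategy is a mixture of pure ones, so it suffices to bound the average gain of arbitrary pure deviations $\sigma_1,\dots,\sigma_N$. Against $\pi_{-i}$, the action of $\sigma_i$ at time $t$ is a Borel function $u^i_t$ of $(s_0,\dots,s_t)$.

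We express all $N$ deviations under one measure. Let $\mathbb E$ denote expectation when everyone follows $\pi$, and let $\mathcal F_t$ be generated by $s_0,\dots,s_t$. Choose jointly Borel densities and put
$$M^i_t=\prod_{k=0}^{t-1}\frac{dp(\cdot\mid s_{i,k},u^i_k)}{dp(\cdot\mid s_{i,k},\pi_i(s_k))}(s_{i,k+1}).$$
Then $M^i_t$ is the density on $\mathcal F_t$ of the law under $(\sigma_i,\pi_{-i})$. Iterated conditioning gives $\mathbb E(M^i_t)^2\le\Lambda^t$.

Fix $t\ge1$ and a point $y_l$ in each cell $X_l$. Put
$$K_l=\sum_iM^i_t\,\mathbf 1_{s_{i,t}\in X_l}.$$
By Lemma A and $\mathbb EM_t^i=1$,
$$\sum_i\mathbb E\big[M^i_t\,\xi_t(s_{i,t})\big]\le2N\omega H+\sum_l\mathbb E\big[\xi_t(y_l)K_l\big].$$

Given $\mathcal F_{t-1}$, the variable $\xi_t(y_l)$ has mean zero and variance at most $H^2$. Also given $\mathcal F_{t-1}$, the summands of $K_l$ are independent, because the $i$-th depends only on $s_{i,t}$. Hence
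$$\mathbb E[\xi_t(y_l)K_l]=\mathbb E\Big[\xi_t(y_l)\big(K_l-\mathbb E[K_l\mid\mathcal F_{t-1}]\big)\Big]\le H\Big(\sum_i\mathbb E\big[(M^i_t)^2\,\mathbf 1_{s_{i,t}\in X_l}\big]\Big)^{1/2}.$$
By Cauchy–Schwarz, the sum over $l$ is at most $H\sqrt{mN\Lambda^t}$. Since also $|\xi_t|\le H$,
$$\frac1N\sum_i\mathbb E^{\sigma_i,\pi_{-i}}\xi_t(s_{i,t})\le2\omega H+H\min\Big\{1,\sqrt{m\Lambda^t/N}\Big\}.$$
Averaging Lemma B over $i$ proves the theorem. ∎

#### Proof of Theorem 5

**Rewards.** A local state is a pair $(g,b)$, with a permanent type $g\in\{1,\dots,k\}$ and a bit $b$. An action is a pair $(c,e)\in\{0,1\}^2$, called a convention and an effort. Let $\ell_{g,c}(z)$ count the agents of type $g$ who use convention $c$. Put
$$f_0(j)=\tfrac12,\qquad f_1(j)=\min\Big\{1,\frac{j-1}{n-1}\Big\},\qquad\phi_0(z)=\sum_{g,c}\ \sum_{j=1}^{\ell_{g,c}(z)}f_c(j).$$
This is Rosenthal's (1973) potential. The contribution of one type is convex in the number of its members who use convention 1, so a unanimous choice maximises it. If the type has exactly $n$ members, both unanimous choices give $n/2$.

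Given a function $h:\{0,\dots,n\}\to\{0,1\}$, define a policy $\pi$ as follows.

- Everyone uses effort 0.
- A type with $n$ members, $j$ of whom have $b=1$, unanimously uses convention $h(j)$.
- Any other type uses a unanimous maximiser that depends only on its size.

Set
$$\phi=\phi_0-\tfrac1n\mathbf 1_{a\ne\pi(s)},\qquad R_i=f_{c_i}\big(\ell_{g_i,c_i}(z)\big)-\tfrac1n\mathbf 1_{a\ne\pi(s)}.$$
Then $\phi-R_i$ is the Rosenthal potential of the other agents. So (L1) holds, and (ST) holds when $k=1$. For $w$ with type $g$ and convention $c$, take $r(w;z)=f_c(1+\ell_{g,c}(z))$. This gives (L2), since $\frac1{n-1}+\frac1n\le\frac3n$. The game is symmetric, and we take $m=2k$ and $\omega=0$.

The maximum of $\phi(s,\cdot)$ depends only on the types, which never change. It is attained only at $\pi(s)$. Thus $\pi$ is the unique dual policy, whatever the dynamics of the bits. Under $\pi$, each member of a type of size $n$ earns $(1+h(j))/2$.

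**Part 1.** Put $q=1/\Lambda$. A bit equal to 0 stays 0. A bit equal to 1 stays 1 with probability $q$ under effort 0, and with probability 1 under effort 1. The only nontrivial density has second moment $q\Lambda^2=\Lambda$, so $\pi$ is $\Lambda$-noisy.

Start with $n$ agents of each type and all bits equal to 1. Let any one agent always use effort 1 while following the prescribed convention. The number of other agents of its type with bit 1 at time $t$ is $Y_t\sim\mathrm{Bin}(n-1,q^t)$, independently of its own bit. Its gain is therefore at least
$$\frac12\sum_{t\ge1}\gamma^t(1-q^t)\Delta_t-\frac Hn,\qquad\Delta_t=\mathbb E\big[h(Y_t+1)-h(Y_t)\big].\tag{8}$$
Since $\Gamma(N/m)=\Gamma(n/2)\le\sqrt2\,\Gamma(n)$, it remains to choose $h$ so that (8) is at least a constant times $\Gamma(n)$. Constants below depend only on $\gamma$ and $\Lambda$.

*Case $\gamma^2\Lambda>1$.* Take $h(j)=\mathbf 1_{j\ge1}$, so that $\Delta_t=\mathbb P(Y_t=0)\ge0$. At $T=\lceil\log_\Lambda(2n)\rceil$, the union bound gives $\Delta_T\ge\frac12$. Hence (8) is at least $(1-q)\gamma^T/4-H/n$. By (2), $\gamma^T\asymp\Gamma(n)$ and $1/n=o(\Gamma(n))$.

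*Case $\gamma^2\Lambda\le1$.* For real $t$ put $\lambda_t=(n-1)q^t$. Let $T$ be the largest integer with $\lambda_T\ge\sqrt n$, so that $T\asymp\log n$. Set $h(j)=1$ exactly when
$$\lambda_u<j\le\lambda_{u-1/2}\quad\text{for some }u\in\{1,\dots,T\}.$$
For large $n$, consecutive endpoints are more than 2 apart. So $h(j+1)-h(j)$ equals $+1$ at the points $j=\lfloor\lambda_u\rfloor$, equals $-1$ on the set $J=\{\lfloor\lambda_{u-1/2}\rfloor:1\le u\le T\}$, and is zero elsewhere.

For an integer $t\ge1$, the variable $Y_t$ has mean $\lambda_t$ and variance at most $\lambda_t$. Every point of $J$ is at distance at least $(1-\sqrt q)\max\{\lambda_t,\sqrt n\}-1$ from $\lambda_t$. Chebyshev's inequality gives
$$\mathbb P(Y_t\in J)\le\frac{C}{\max\{\lambda_t,\sqrt n\}}.$$
For $t\le T$, Stirling's formula gives $\mathbb P(Y_t=\lfloor\lambda_t\rfloor)\ge c_1\lambda_t^{-1/2}$. The constant is uniform because $q^t\le q<1$ and $\lambda_t\ge\sqrt n$. Thus, for large $n$,
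$$\Delta_t\ge\frac{c_1}2\sqrt{\Lambda^t/n}\quad(t\le T),\qquad\Delta_t\ge-\frac C{\sqrt n}\quad(t>T).$$
Since $\gamma^T\to0$, expression (8) is at least
$$\frac{c_1(1-q)}{4\sqrt n}\sum_{t=1}^T\big(\gamma\sqrt\Lambda\big)^t-o(n^{-1/2}).$$
This has order $n^{-1/2}$ if $\gamma^2\Lambda<1$, and order $n^{-1/2}\log n$ if $\gamma^2\Lambda=1$. Both match (2).

**Part 2.** Take $k=1$, $h(j)=\mathbf 1_{j>n/2}$ and $\zeta=(\Lambda-1)/(\Lambda+1)$. Let the next bit equal 1 with probability $(1+\zeta e)/2$, whatever the current bit. All ratios of transition probabilities are at most $(1+\zeta)/(1-\zeta)=\Lambda$, so the hypotheses of Theorem 3 hold.

An agent that uses effort 1 at time 0 only, and otherwise follows $\pi$, gains
$$\frac{\gamma\zeta}4\,\mathbb P\Big(\mathrm{Bin}\big(n-1,\tfrac12\big)=\lfloor n/2\rfloor\Big)-\frac1n .$$
For large $n$ this is at least a positive constant times $n^{-1/2}$. ∎
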